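# SHARED AFFINE MOMENT MATCHING: AN EXACT CRITERION AND A THREE-CLASS BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Affine compensation updates the stored means and covariances of many classes with one map. Its existing expressivity theorem, a rank condition, lets every class use a map of its own. We extend that theorem to a shared map and determine how many feature directions must remain unmatched. Rank is replaced by the number of positive eigenvalues of signed combinations of class statistics. This count gives a lower bound for any number of classes. When the means leave at most two independent covariance constraints, the bound is exact after an explicit correction of zero or one, and the answer is computable in polynomial time. The result covers every pair of classes, with arbitrary means and singular covariances, as well as structured memories with any number of classes. The restriction to two constraints is sharp. For three well-conditioned classes, exact matching is complete for the existential theory of the reals, and distinguishing it from a constant relative error is NP-hard.

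## 1 INTRODUCTION

An exemplar-free learner often remembers an old class only through the mean and covariance of its features. Further training moves those features, and the stored statistics have to follow. Anonymous (2027) shows experimentally that one affine map per task can perform this update as well as considerably larger adapters.

Theorem 1 of that work, which we call the *class-wise theorem*, supplies the expressivity argument. An affine map can carry the moments $(\mu^-,\Sigma^-)$ of one class to $(\mu^+,\Sigma^+)$ exactly when $\operatorname{rank}\Sigma^+\le\operatorname{rank}\Sigma^-$. The update, however, applies the same map to every class. Two classes can each pass the rank test while no shared map matches both along even one direction (Section 4).

We ask what takes the place of the rank condition when the map is shared. Our approach is to solve for the graph of the map. The means confine this graph to a linear space, and each covariance requires a quadratic form to vanish on it. Two such forms can be merged into one form over a field of rational functions, where classical algebra gives a complete answer. Three forms can already encode arbitrary systems of real quadratic equations.

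The paper has three contributions:

- We give a formula for the least number of directions that a shared map leaves unmatched, valid whenever there are at most two independent covariance constraints (Theorem 1). For one class it reduces to the class-wise theorem.
- We construct an optimal map in closed form when the associated eigenvalues are distinct, and characterize two-class matching with shared additive noise (Proposition 2 and Corollary 3).
- We prove that exact and approximate matching are intractable for three classes (Theorem 4). Hence no polynomial-time criterion covers three constraints unless P = NP.

## 2 Related Work

**Compensation of class statistics.** AdaGauss transports Gaussian memories through a learned adapter (Rypeść et al., 2024). Closed-form affine fits appear in Anonymous (2027), Zhu et al. (2026), and Xu & Krawczyk (2026). The first also bounds the moment errors of a ridge fit, and the last relates moment errors to classification margins. These analyses concern particular fitted maps. Wang & Zhang (2022) study one transport acting on several full distributions, including pairs of Gaussians that can be transported onto each other.

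**Simultaneous congruence.** For two centered classes with positive definite covariances, whitening reduces exact matching to the interlacing theorem of Fan & Pall (1957). An invertible shared map reduces to simultaneous orthogonal similarity, which has classical trace criteria (Wiegmann, 1961). Our theorem allows distinct means, loss of rank, and partial matching together.

**Pairs of quadratic forms.** Our algebraic tools are due to Witt (1937), Amer (1976), and Brumer (1978). Viewing an isometry as a subspace on which a difference of forms vanishes is also classical. Real linear spaces on smooth intersections of two quadrics are described by Krasnov (2018), Hassett et al. (2021), and Ji & Suzuki (2024, Lemma 5.6). The last two combine the theorems of Amer and Witt, and we follow that route while allowing singular pairs. To our knowledge, the resulting formula for moment matching is new.

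**Hardness.** Related subspace problems are known to be hard when the number of forms is unbounded (Bei et al., 2019). To obtain a constant gap with three classes, we adapt block encodings of matrix tuples (Kruglyak & Samoilenko, 1980), expansion in matrix representations (Harrow, 2008), and the encoding of colorings by orthogonal vectors (Peeters, 1996).

## 3 Method

We begin by defining the matching defect and the quantities that determine it. We then state the exact formula, turn to constructions, and finish with the barrier at three classes.

### 3.1 Setup and Class Statistics

Classes $c=1,\dots,K$ have source features $z^-\in\mathbb R^d$ and target features $z^+\in\mathbb R^m$, with means $\mu_c^\pm$ and covariances $\Sigma_c^\pm\succeq0$. A shared map $T(z)=Az+b$ *matches exactly* if

$$A\mu_c^-+b=\mu_c^+,\qquad A\Sigma_c^-A^\top=\Sigma_c^+\qquad(c=1,\dots,K).\tag{1}$$

It *matches on a subspace* $\mathcal Y\subseteq\mathbb R^m$ if $y^\top T(z^-)$ and $y^\top z^+$ have the same mean and variance in every class, for every $y\in\mathcal Y$. The **matching defect** $\kappa$ is the least codimension of such a subspace over all $T$. Exact matching is possible precisely when $\kappa=0$.

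**Inertia gap.** Let $M_\pm$ have columns $\mu_c^\pm-\mu_1^\pm$ for $c\ge2$. For $\theta\in\mathbb R^K$ and symmetric $\Gamma$ of order $K-1$, put

$$\Phi_\pm(\theta,\Gamma)=\sum_c\theta_c\Sigma_c^\pm+M_\pm\Gamma M_\pm^\top,\qquad \Delta=\max_{\theta,\Gamma}\big[n_+(\Phi_+)-n_+(\Phi_-)\big].\tag{2}$$

Here $n_+$ and $n_-$ count positive and negative eigenvalues, and $n_+-n_-$ is the *signature*. Write $C_\pm=\Phi_\pm(\mathbf 1,I)$ and $r_\pm=\operatorname{rank}C_\pm$. Thus $r_\pm$ is the affine dimension occupied by all classes together.

**Independent constraints.** Define

$$H=\{(x,y):M_-^\top x=M_+^\top y\},\qquad q_c(x,y)=x^\top\Sigma_c^-x-y^\top\Sigma_c^+y\quad\text{on }H.\tag{3}$$

The number of independent covariance constraints is $p=\dim\operatorname{span}\{q_1,\dots,q_K\}\le K$.

When $p\le2$, choose Gram matrices $Q_0,Q_1$ spanning this space and set $Q(s)=Q_1+sQ_0$. Let $\rho$ be its rank over the field $\mathbb R(s)$. Let $D(s)$ be a nonzero principal minor of order $\rho$, with $D=1$ if $\rho=0$. Set $\chi=1$ if both of the following hold, and $\chi=0$ otherwise:

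- $Q(s)$ has signature zero for all but finitely many real $s$;
- $(-1)^{\rho/2}D(s)$ is not the square of a real polynomial.

### 3.2 Expressivity of a Shared Affine Map

**Theorem 1 (Shared affine moment matching).** *For any number of classes, $\kappa\ge\Delta$. If $p\le2$, then*

$$\kappa=\Delta+\chi,\tag{4}$$

*and $\kappa$ is computable in polynomial time from rational moments. In particular, for $p\le2$, an exact shared map exists if and only if $\chi=0$ and*

$$n_+\big(\Phi_+(\theta,\Gamma)\big)\le n_+\big(\Phi_-(\theta,\Gamma)\big)\qquad\text{for all }\theta,\Gamma.\tag{5}$$

*The requirement $\chi=0$ can be dropped when $p\le1$ or $r_->r_++\operatorname{rank}M_-$.*

*Proof sketch.* After removing directions on which all features are constant, partial matches correspond to subspaces of $H$ on which every $q_c$ vanishes. Amer's theorem replaces the two forms by $Q(s)$. Witt's theorem then determines the largest such subspace from signatures, except for a possible two-dimensional remainder detected by $\chi$. Schur complements convert the signatures into Equation 2. Appendix A contains the full argument. □

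**Relation to the class-wise theorem.** For $K=1$ we have $p\le1$, $\chi=0$, and

$$\kappa=\max\{0,\operatorname{rank}\Sigma^+-\operatorname{rank}\Sigma^-\}.$$

For $K=2$ the hypothesis $p\le2$ is automatic. The two-class problem is therefore settled with no assumption on means, ranks, or dimensions.

**Implication for many classes.** Suppose the source covariances have the form

$$\Sigma_c^-=\alpha_cS_1+\beta_cS_2+M_-\Gamma_cM_-^\top.\tag{6}$$

This includes tied covariances and proportional covariances with isotropic shrinkage. It also allows arbitrary class-specific terms within the span of the mean differences.

For such a source, Theorem 1 decides exact matching for **every** target and every $K$. Indeed, if $\theta\perp\alpha,\beta$, then $\Phi_-(\theta,-\sum_c\theta_c\Gamma_c)=0$. Applying Equation 5 with both signs forces the corresponding $\Phi_+$ to vanish, so $\sum_c\theta_cq_c=0$. Hence either $p\le2$ or no exact map exists.

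### 3.3 Closed-Form Maps and Shared Noise

The class-wise theorem comes with an explicit map. So does Theorem 1 when the relevant spectrum is simple.

**Proposition 2 (Closed-form optimal map).** *Suppose $C_\pm\succ0$, $p\le2$, $Q_0$ is invertible, and $Q_0^{-1}Q_1$ has distinct complex eigenvalues. Then a map attaining $\kappa$ is*

$$A=(XY^\dagger)^\top,\qquad b=\mu_1^+-A\mu_1^-,\tag{7}$$

*where the columns of $\binom XY$ are the explicit combinations of eigenvectors given in Appendix B.*

Adding independent noise with a common covariance $\Omega$ keeps the memory update in closed form. For two classes it also removes the correction $\chi$.

**Corollary 3 (Shared noise).** *Let $K=2$. There exist $A$, $b$, and $\Omega\succeq0$ with $A\mu_c^-+b=\mu_c^+$ and $A\Sigma_c^-A^\top+\Omega=\Sigma_c^+$ for both classes if and only if the inequality in Equation 5 holds whenever $\theta_1+\theta_2\le0$.*

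*Proof.* Append $m+2$ source coordinates with mean zero and identity covariance, uncorrelated with $z^-$. A linear part $[A\ E]$ on the enlarged source adds $\Omega=EE^\top$, and every $\Omega\succeq0$ arises this way. The count $n_+(\Phi_-)$ is unchanged if $\theta_1+\theta_2\le0$ and exceeds $m$ otherwise. The enlarged source has $r_-\ge m+2>r_++\operatorname{rank}M_-$, so the last sentence of Theorem 1 applies. □

### 3.4 The Barrier at Three Classes

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial systems. It contains NP.

**Theorem 4 (Hardness of three-class matching).** *Consider three classes with zero means and rational covariances whose eigenvalues lie in $[1/2,3/2]$.*

*(a) Deciding whether an exact shared map exists is $\exists\mathbb R$-complete.*

*(b) For an absolute constant $\varepsilon_0>0$, it is NP-hard to distinguish instances with an exact shared map from those in which every $A$ satisfies*

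$$\max_c\frac{\|A\Sigma_c^-A^\top-\Sigma_c^+\|_F}{\|\Sigma_c^+\|_F}\ge\varepsilon_0.\tag{8}$$

*(c) Given $k$, deciding whether $\kappa\le k$ is $\exists\mathbb R$-complete even when $d=m$.*

*Proof sketch.* The first class makes $A^\top$ an isometry, the second makes it block diagonal, and the third imposes arbitrarily many quadratic equations on one block. For the constant gap, fourteen such equations force that block to be close to a graph coloring. See Appendix C. □

Parts (a) and (b) use $m<d$. Padding the targets with zeros gives the same conclusions for rank-deficient targets in $\mathbb R^d$, the setting of the class-wise theorem.

## 4 Worked Examples

We report no experiments. Three exact calculations show the role of each part of Theorem 1.

**The class-wise test can miss every direction.** Take zero means, $\Sigma_1^\pm=I_d$, $\Sigma_2^-=2I_d$, and $\Sigma_2^+=3I_d$. Each class passes the rank test. However, $\theta=(-5/2,1)$ gives $\Delta=d$, so no nonzero direction can be matched.

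**The correction is needed.** Take $\Sigma_1^-=I_2$, $\Sigma_2^-=\operatorname{diag}(1,3)$, and $M_-=(2,1)^\top$, with scalar targets $\Sigma_1^+=1$, $\Sigma_2^+=2$, and $M_+=1$. Substituting $y=2x_1+x_2$ in $q_2+sq_1$ gives

$$Q(s)=\begin{pmatrix}-7-3s&-4-2s\\-4-2s&1\end{pmatrix},\qquad-\det Q(s)=4s^2+19s+23.$$

This polynomial is positive and is not a square. Thus $\chi=1$, while Equation 13 below gives $\Delta=0$. As a direct check, the variances force $A=(\pm1,\pm1)/\sqrt2$, and then $AM_-\ne1$. Here $r_-=r_++\operatorname{rank}M_-$, so the strict inequality in Theorem 1 cannot be weakened.

**Inertia is insufficient for three classes.** Take zero means, $\Sigma_1^-=I_4$, $\Sigma_1^+=I_2$, and $\Sigma_c^\pm=2I+O_c^\pm$ for $c=2,3$, where

$$O_2^-=\operatorname{diag}(1,1,-1,-1),\quad O_3^-=\operatorname{diag}(1,-1,1,-1),\quad O_2^+=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad O_3^+=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

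Up to a common shift, $\Phi_-$ has eigenvalues $\pm\theta_2\pm\theta_3$ and $\Phi_+$ has eigenvalues $\pm(\theta_2^2+\theta_3^2)^{1/2}$. The two largest source eigenvalues dominate the target ones, so $\Delta=0$. An exact map would give $\|O_c^-A^\top-A^\top O_c^+\|_F^2=0$ by expansion. Then $O_2^+$ and $O_3^+$ would commute, which they do not.

## 5 Conclusion

Sharing an affine map turns the rank condition into a comparison of inertia. With at most two independent covariance constraints, this comparison and one square test give the exact number of unmatched directions. With three classes, even approximate matching is intractable.

**Limitations.** Like the class-wise theorem, our results take the target moments as given. They do not estimate those moments or sharpen the error bounds for ridge fitting. Learned memories with many classes will usually have $p>2$, where Theorem 1 gives only the lower bound. The hardness results are worst-case statements.

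## AI USE STATEMENT

An AI model produced the statements, proofs, and text of this paper. The proofs have not been formally verified.

## A Proof of Theorem 1

Call a subspace *isotropic* for a form if the form vanishes identically on it. Put $q_\theta=\sum_c\theta_cq_c$. For every $\Gamma$,

$$q_\theta(x,y)=x^\top\Phi_-(\theta,\Gamma)x-y^\top\Phi_+(\theta,\Gamma)y\qquad\text{on }H.\tag{9}$$

### A.1 Matches as Subspaces

A match on $\mathcal Y$ exists exactly when some linear $V:\mathcal Y\to\mathbb R^d$ satisfies $(Vy,y)\in H$ and $q_c(Vy,y)=0$ for all $y$ and $c$. Given a match, take $V=A^\top|_{\mathcal Y}$. Given $V$, extend it to $A^\top$ and put $b=\mu_1^+-A\mu_1^-$.

Intersect $\mathcal Y$ with the positive eigenspace of $\Phi_+$. By Equation 9, $V$ maps this intersection injectively onto a subspace where $\Phi_-$ is positive definite. Hence $n_+(\Phi_-)\ge n_+(\Phi_+)-\operatorname{codim}\mathcal Y$, which proves $\kappa\ge\Delta$.

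We may restrict all data to the ranges of $C_\pm$. The matrices $\Sigma_c^\pm$ and $M_\pm^\top$ vanish on $\ker C_\pm$, so this only removes zero blocks from $\Phi_\pm$ and the $q_c$. It also preserves $\kappa$. By Equation 9, $V$ sends $\mathcal Y\cap\ker C_+$ into $\ker C_-$, so it descends to a match of no larger codimension. Conversely, a restricted match extends by zero on $\ker C_+$.

Assume from now on that $C_\pm\succ0$, so that $d=r_-$ and $m=r_+$. Put $N=\dim H$. On a subspace isotropic for all $q_c$ we have $x^\top C_-x=y^\top C_+y$. Thus $y=0$ implies $x=0$, and the subspace is the graph of some $V$. If $\iota$ is the largest dimension of a common isotropic subspace, then

$$\kappa=m-\iota.\tag{10}$$

### A.2 The Inertia Gap

**Lemma 5.** *For every $K$, $\ \Delta=m-N+\max_\theta n_-(q_\theta)$.*

*Proof.* Replace $(\theta,\Gamma)$ by $(\theta-\eta\mathbf 1,\Gamma-\eta I)$ for small $\eta>0$. This subtracts $\eta C_\pm$ from $\Phi_\pm$, makes both matrices invertible, and preserves their $n_+$. It does not decrease $n_-(q_\theta)$. Both maxima may therefore be taken over parameters with $\Phi_\pm$ invertible.

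For such parameters put

$$F_\pm=M_\pm^\top\Phi_\pm^{-1}M_\pm,\qquad J=\Phi_-\oplus(-\Phi_+),\qquad B=\binom{M_-}{-M_+}.$$

Then $H=\ker B^\top$ and $\operatorname{rank}B=d+m-N$. We count the negative eigenvalues of $\left(\begin{smallmatrix}J&B\\B^\top&0\end{smallmatrix}\right)$ in two ways, as in Chabrillac & Crouzeix (1984).

Eliminating $J$ gives $n_-(J)+n_+(F_--F_+)$. Alternatively, choose coordinates in which $B$ is an identity block padded with zeros. Eliminating the resulting block $\left(\begin{smallmatrix}*&I\\I&0\end{smallmatrix}\right)$ leaves $J|_H\oplus0$, and gives $\operatorname{rank}B+n_-(q_\theta)$. Since $n_-(J)=d-n_+(\Phi_-)+n_+(\Phi_+)$,

$$m-N+n_-(q_\theta)=n_+(\Phi_+)-n_+(\Phi_-)+n_+(F_--F_+).\tag{11}$$

The last term is nonnegative, so $\Delta\le m-N+\max_\theta n_-(q_\theta)$.

For the reverse inequality, choose $Z=F_--\eta I$ invertible, with $\eta>0$ so small that $n_+(Z-F_+)=n_+(F_--F_+)$. The two Schur complements of $\left(\begin{smallmatrix}\Phi_\pm&M_\pm\\M_\pm^\top&Z\end{smallmatrix}\right)$ give

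$$n_+(Z)+n_+\big(\Phi_\pm(\theta,\Gamma-Z^{-1})\big)=n_+(\Phi_\pm)+n_+(Z-F_\pm).$$

Subtract these two identities and use $n_+(Z-F_-)=0$. The difference in Equation 2 at $(\theta,\Gamma-Z^{-1})$ then equals the right side of Equation 11. □

### A.3 Two Forms

The next lemma is Amer's theorem. We include a proof by the classical method of lowering degrees through reflections.

**Lemma 6 (Amer, 1976).** *$Q_0$ and $Q_1$ have a common isotropic subspace of dimension $k$ in $\mathbb R^N$ if and only if $Q(s)$ has an isotropic subspace of dimension $k$ in $\mathbb R(s)^N$.*

*Proof.* Only the "if" direction needs an argument. For a $k$-dimensional subspace $L\subseteq\mathbb R(s)^N$, the module $L\cap\mathbb R[s]^N$ is a direct summand of $\mathbb R[s]^N$. The wedge $\omega=v_1\wedge\dots\wedge v_k$ of a module basis therefore has coprime coordinates. Every polynomial $k$-vector representing $L$ is thus a polynomial multiple of $\omega$.

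Choose an isotropic $L$ minimizing $\deg\omega$, and then a basis minimizing $\sum_je_j$, where $e_j=\deg v_j$. The leading coefficient vectors $w_j$ are independent, since a dependence would let an elementary operation lower some $e_j$. Hence $\deg\omega=\sum_je_j$. If all $e_j=0$, we are done.

Otherwise, assume $e=e_k\ge1$ and write $v_k=s^ew+s^{e-1}w'+\cdots$. Put $\langle x,y\rangle=x^\top Q(s)y$. The top coefficient of $\langle v_k,v_j\rangle=0$ gives $w^\top Q_0w_j=0$. So $a=\langle w,w\rangle$ is constant, and $c_j=\langle w,v_j\rangle$ has degree at most $e_j$. The coefficient of $s^{2e}$ in $\langle v_k,v_k\rangle$ gives $a+2w^\top Q_0w'=0$. Consequently, the coefficient of $s^e$ in $c_k$ is $a/2$.

If every $c_j$ vanishes, then $a=0$, and replacing $v_k$ by $w$ contradicts minimality. Otherwise, let $\omega_j$ be $\omega$ with $v_j$ replaced by $w$, and set

$$\omega'=a\omega-2\sum_jc_j\omega_j.$$

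For $j<k$, the wedge $\omega_j$ contains both $w$ and $v_k$, so $\deg(c_j\omega_j)<\deg\omega$. The coefficients of $s^{\deg\omega}$ in $a\omega$ and $2c_k\omega_k$ agree. Thus $\deg\omega'<\deg\omega$.

If $a\ne0$, then $\omega'/a$ is the wedge of the reflected vectors $v_j-2c_jw/a$. If $a=0$, pick $i$ with $c_i\neq0$, which implies $w\notin L$. The vector $w$, placed in position $i$, and the vectors $v_j-(c_j/c_i)v_i$ for $j\ne i$ are independent and span an isotropic subspace. Their wedge is $-\omega'/(2c_i)$. In both cases $\omega'$ is nonzero and represents an isotropic subspace, contradicting minimality. □

We also use the following result of Witt (1937, Satz 22): *a nondegenerate quadratic form over $\mathbb R(s)$ of dimension at least three has a nonzero isotropic vector if it is indefinite at all but finitely many real $s$.*

Let $h$ be the largest absolute signature of $Q(s)$ over real $s$ with $D(s)\ne0$. The signature is locally constant on this set. Over $\mathbb R(s)$, decompose $Q(s)$ into its radical, hyperbolic planes, and an anisotropic part of dimension $a$. By Lemma 6,

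$$\iota=(N-\rho)+\tfrac12(\rho-a).\tag{12}$$

For all but finitely many real $s$, the signature of $Q(s)$ equals that of the anisotropic part. Thus $h\le a$ and $h\equiv a\pmod2$. If $a\ge3$, Witt's theorem makes that part definite at infinitely many $s$, so $h=a$. The only possible exception to $h=a$ is therefore $(h,a)=(0,2)$.

The minor $D$ is the determinant of $Q(s)$ on a complement of the radical. If $a=0$, then $(-1)^{\rho/2}D$ is a square. If $a=2$, it equals, up to squares, minus the determinant of an anisotropic binary form, which is not a square. A polynomial is a square in $\mathbb R(s)$ exactly when it is one in $\mathbb R[s]$. Hence $a=h+2\chi$ in all cases.

### A.4 Completing the Proof

**The formula.** The nonzero multiples of the matrices $Q(s)$ with $D(s)\ne0$ are dense in the span of the $q_c$, and $n_-$ is lower semicontinuous. So $\max_\theta n_-(q_\theta)=(\rho+h)/2$. Lemma 5 gives

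$$\Delta=m-N+\tfrac12(\rho+h).\tag{13}$$

Equations 10, 12, and 13, with $a=h+2\chi$, yield $\kappa=\Delta+\chi$.

**Dropping the correction.** If $p\le1$, then $Q(s)$ is a scalar polynomial times a constant real form. Signature zero then makes $(-1)^{\rho/2}D$ a square, so $\chi=0$.

Suppose instead that $\Delta=0$ and $\chi=1$. Then $h=0$, and Equation 13 gives $m=N-\rho/2\ge N/2$. Equation 5 with $\theta=0$ and $\Gamma=vv^\top$ shows that $\ker M_-\subseteq\ker M_+$. Hence $N=d+m-\operatorname{rank}M_-$, and so $r_-\le r_++\operatorname{rank}M_-$.

**Computation.** Rational elimination gives the restricted data, $H$, $p$, $Q_0$, and $Q_1$. The rank $\rho$ is attained at one of $s=0,\dots,N$. Select a nonzero principal minor there and recover $D$ by interpolation. Real root isolation supplies a rational point in each interval cut out by the real roots of $D$, and symmetric elimination at these points gives $h$.

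If $h=0$, then $(-1)^{\rho/2}D\ge0$ on $\mathbb R$. It is then a square exactly when its squarefree factorization has only even multiplicities. Each step takes polynomial time in the bit model, and Equations 4 and 13 give $\kappa$. □

## B Proof of Proposition 2

The case $N=0$ is trivial. Otherwise choose eigenvectors $Q_1e_i=\lambda_iQ_0e_i$, real for real eigenvalues and conjugate for conjugate ones. They are pairwise orthogonal for both bilinear forms, and $w_i=e_i^\top Q_0e_i\ne0$.

**Grouping the eigenvalues.** As $s$ increases, the signature of $Q_1-sQ_0$ moves from some value $\sigma$ to $-\sigma$. It jumps by $-2\operatorname{sign}w_i$ at each real $\lambda_i$. Assume first that $h\ge1$. Assign each real eigenvalue to the midpoint $\ell$ of its jump, one of the $h$ *levels* $-h+1,-h+3,\dots,h-1$. Assign all nonreal eigenvalues to level $h-1$.

Crossings of one level alternate in direction, so the signs of its real $w_i$ alternate. A level has an odd number of eigenvalues if $|\ell|<|\sigma|$, and an even number otherwise. The even levels thus come in pairs $\pm\ell$. The two levels of a pair are not both empty, because the signature reaches $h$ or $-h$.

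Let $\epsilon_\ell$ be the sign of $w_i$ at the largest real eigenvalue of level $\ell$. For an even level this is $\operatorname{sign}\ell$, which we also use if the level has no real eigenvalue.

**The vectors.** For a level with index set $I$ of size $n$, put $f(s)=\prod_{i\in I}(s-\lambda_i)$ and

$$v_{\ell,k}=\sum_{i\in I}\Big(\frac{\epsilon_\ell}{w_if'(\lambda_i)}\Big)^{1/2}\lambda_i^k\,e_i,\qquad0\le k<\lfloor n/2\rfloor.\tag{14}$$

The radicand is positive at real eigenvalues, because $f'$ also alternates in sign and is positive at the largest one. Taking conjugate square roots at conjugate eigenvalues makes the vectors real. They are independent by the Vandermonde determinant.

For $j\in\{0,1\}$, Lagrange interpolation gives

$$v_{\ell,k}^\top Q_jv_{\ell,k'}=\epsilon_\ell\sum_{i\in I}\frac{\lambda_i^{k+k'+j}}{f'(\lambda_i)}=\begin{cases}0,&k+k'+j\le n-2,\\ \epsilon_\ell,&k+k'+j=n-1.\end{cases}$$

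The only nonzero pairings are therefore the $Q_1$-values of the last vectors of even levels. For each pair $\pm\ell$, replace the two last vectors by their sum. If one level is empty, discard the last vector of the other. The result is a basis of a common isotropic subspace of dimension $(N-h)/2=\iota$.

If $h=0$, there are no real eigenvalues. Then $\chi=1$, since $D$ is nonconstant and squarefree. Use a single level with $\epsilon=1$ and discard its last vector, leaving $N/2-1=\iota$ vectors.

Write the basis, as vectors of $H\subseteq\mathbb R^d\times\mathbb R^m$, in the columns of $\binom XY$. By Appendix A.1, $Y$ has full column rank, and Equation 7 matches on its column space. □

## C Proof of Theorem 4

### C.1 Encoding Many Equations in Three Classes

Consider the system

$$W^\top W=I_{m_0},\qquad W^\top S_aW=S_a'\quad(a=1,\dots,J),\qquad W\in\mathbb R^{d_0\times m_0},\tag{15}$$

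where $d_0\ge m_0$. The matrices $S_a,S_a'$ are symmetric and integral, with absolute row sums at most an integer $L\ge1$.

By diagonal dominance, $LI+S_a$ is a nonnegative integer combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. Binary expansion writes each coefficient as a sum of logarithmically many squares. We can thus compute integer matrices with

$$B_a^\top B_a=LI+S_a,\qquad B_a'^\top B_a'=LI+S_a',$$

all padded to the same number $k_0$ of rows. For bounded $L$ we have $k_0=O(d_0)$. Let $B$ stack the $B_a$, and put

$$S=\operatorname{diag}(0_{d_0},I_{k_0},2I_{k_0},\dots,JI_{k_0}),\qquad R=\begin{pmatrix}0&B^\top\\B&0\end{pmatrix}.$$

Define $S',R'$ in the same way from $m_0$ and the $B_a'$. With $\tau=1/(4JL)$, take source covariances $I,\ I+\tau S,\ I+\tau R$ and target covariances $I,\ I+\tau S',\ I+\tau R'$. Their eigenvalues lie in $[1/2,3/2]$.

Along a sequence of instances, write $X\approx X'$ if $\|X-X'\|_F=o(\sqrt{m_0})$. This relation is preserved under multiplication by matrices of bounded operator norm.

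**Lemma 7.** *(i) These classes admit an exact shared map if and only if Equation 15 is solvable.*

*(ii) Consider a sequence with $J,L$ fixed and $d_0=O(m_0)$. If the left side of Equation 8 tends to zero for some matrices $A$, then there are contractions $W$ satisfying Equation 15 with $\approx$ in place of equality.*

*Proof.* (i) If $W$ is a solution, then $B_aW$ and $B_a'$ have the same Gram matrix. So $B_aW=U_aB_a'$ for an orthogonal $U_a$, and $A^\top=\operatorname{diag}(W,U_1,\dots,U_J)$ matches exactly.

Conversely, every isometry $V$ satisfies $\operatorname{tr}(V^\top S^2V)\le\operatorname{tr}S^2=\operatorname{tr}S'^2$. Therefore

$$\sum_{a,b=0}^J(a-b)^2\|V_{ab}\|_F^2=\|SV-VS'\|_F^2\le2\operatorname{tr}\big(S'(S'-V^\top SV)\big).\tag{16}$$

For an exact match, $V=A^\top$ is an isometry and the right side vanishes. Hence $V=\operatorname{diag}(W,U_1,\dots,U_J)$, with $W$ an isometry and each $U_a$ orthogonal. The third class gives $U_a^\top B_aW=B_a'$. Taking Gram matrices yields Equation 15.

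(ii) The target dimension is $\Theta(m_0)$, so $A\Sigma_c^-A^\top\approx\Sigma_c^+$. Write the polar decomposition as $A^\top=V(I+E)$. For $\sigma\ge0$, both $|\sigma-1|$ and $(\sigma-1)^2$ are at most $|\sigma^2-1|$. Thus $AA^\top\approx I$ gives $E\approx0$ and $E^2\approx0$. Hölder's inequality for Schatten norms gives $\|EGE\|_F\le\|G\|_{\rm op}\|E^2\|_F$ for every $G$. It follows that $V^\top SV\approx S'$ and $V^\top RV\approx R'$.

By Cauchy–Schwarz, the right side of Equation 16 is $o(m_0)$. So $V\approx\operatorname{diag}(W,U_1,\dots,U_J)$, where the blocks are the diagonal blocks of $V$ and hence contractions. We obtain $W^\top W\approx I$, $U_a^\top U_a\approx I$, and $U_a^\top B_aW\approx B_a'$. Since $U_a$ is square, also $U_aU_a^\top\approx I$. Taking Gram matrices finishes the proof. □

### C.2 Exact and Partial Matching

Both problems lie in $\exists\mathbb R$: quantify over $A$ and, for (c), over an orthonormal basis of $\mathcal Y$.

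**Part (a).** It is $\exists\mathbb R$-hard to decide whether integer polynomials of degree at most two have a common zero in the unit ball (Schaefer, 2013). Homogenize them with a variable $x_0$, and add the equation $x_0^2=\|x\|^2+u^2$. The resulting forms have a common zero of unit length exactly when the original system is solvable. After doubling the forms, this is Equation 15 with $m_0=1$ and $S_a'=0$. Lemma 7(i) applies.

**Part (c).** Take an instance from (a) and set $k=d-m$. Enlarge the target by replacing $S'$ with $S''=S'\oplus(J+1)I_k$ and $R'$ with $R'\oplus0_k$. The eigenvalue bounds still hold, and an exact match of the original instance gives $\kappa\le k$.

Conversely, suppose there is a match on an $m$-dimensional subspace $\mathcal Y$. The first two classes show that the compression of $S''$ to $\mathcal Y$ has trace at most $\operatorname{tr}S=\operatorname{tr}S'$. This is the sum of the $m$ smallest eigenvalues of $S''$, which are strictly below the others. By the equality case of Ky Fan's minimum principle, $\mathcal Y$ is the original target space. The original instance therefore has an exact match.

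### C.3 The Constant Gap

We use two published results.

1. For some $\delta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least a $\delta$ fraction of the edges monochromatic (Feige et al., 2002).
2. The group $\mathrm{GL}_3(\mathbb Z)$ has property (T) (Bekka et al., 2008). Thus, for each finite generating set, there is a constant $\gamma$ such that every vector $v$ in every orthogonal representation lies within $\gamma\max_g\|gv-v\|$ of the invariant subspace. The maximum is over the generators.

**Construction.** As generators take the three coordinate sign changes $F_j$ and the six products $(I+e_ie_j^\top)F_j$ with $i\ne j$. All nine are involutions.

Let $G$ be the adjacency matrix of a 5-regular graph on $n$ vertices. Choose a power of two $n'\in[n,2n)$. By Bertrand's postulate, there is a prime $\ell$ with $n'\le\nu:=\ell^2+\ell+1=O(n)$. The group acts 2-transitively on the $\nu$ points of the projective plane over $\mathbb F_\ell$. The generators act by symmetric permutation matrices $\Pi_g$.

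Pad $n$ rows of a Hadamard matrix of order $n'$ with ones. This gives $h_1,\dots,h_n\in\{\pm1\}^\nu$ with $\|h_i-h_j\|^2=2n'$ for $i\ne j$. Let $Z$ be the diagonal matrix on $\mathbb R^\nu\otimes\mathbb R^n$ with entry $h_i(u)$ at $(u,i)$.

In Equation 15 take $m_0=\nu n$, $d_0=3\nu n$, and the following pairs, for which $J=14$ and $L=5$.

| $S_a$ | $S_a'$ | Number |
|---|---|---|
| $\Pi_g\otimes I_n\otimes I_3$ | $\Pi_g\otimes I_n$ | 9 |
| $Z\otimes I_3$ | $Z$ | 1 |
| $I_\nu\otimes I_n\otimes(e_\alpha e_\beta^\top+e_\beta e_\alpha^\top)$, $\alpha<\beta$ | $0$ | 3 |
| $I_\nu\otimes G\otimes I_3$ | $0$ | 1 |

**Completeness.** A proper coloring $\varphi$ gives the solution $W(e_u\otimes e_i)=e_u\otimes e_i\otimes e_{\varphi(i)}$. By Lemma 7(i), an exact shared map exists.

**Soundness.** Suppose that, along a sequence of negative instances with $n\to\infty$, some maps have relative errors tending to zero. Take $W$ from Lemma 7(ii). The pairs in the first two rows are symmetric involutions, so for these pairs

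$$\|S_aW-WS_a'\|_F^2=2\operatorname{tr}(W^\top W)-2\operatorname{tr}(S_a'W^\top S_aW)=o(m_0).\tag{17}$$

Apply property (T) to the action $W\mapsto(\Pi_g\otimes I_{3n})W(\Pi_g\otimes I_n)^\top$. It gives $W\approx\overline W$, where $\overline W$ is the average over the finite image group and is a contraction. By 2-transitivity,

$$\overline W=(I-P)\otimes X+P\otimes X',\qquad P=\mathbf 1\mathbf 1^\top/\nu,$$

for contractions $X,X'\in\mathbb R^{3n\times n}$. Since $\|P\otimes(X'-X)\|_F\le2\sqrt n$, we have $W\approx I_\nu\otimes X$.

Write $X$ in blocks $x_{ij}\in\mathbb R^3$. Equation 17 for the second row now gives

$$2n'\sum_{i\ne j}\|x_{ij}\|^2=o(\nu n).$$

As $\nu=O(n')$, it follows that $W\approx I_\nu\otimes\operatorname{diag}(x_1,\dots,x_n)$, where $x_i=x_{ii}$ has norm at most one. The relation $W^\top W\approx I$ and the last two rows yield

$$\sum_i\Big[(\|x_i\|^2-1)^2+\sum_{\alpha<\beta}x_i(\alpha)^2x_i(\beta)^2\Big]=o(n),\qquad\sum_{\{i,j\}\text{ edge}}(x_i^\top x_j)^2=o(n).$$

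The bracket vanishes only at the vectors $\pm e_\alpha$. By compactness, all but $o(n)$ of the $x_i$ lie within $1/10$ of such a vector. Give those vertices the corresponding color $\alpha$, and color the others arbitrarily.

A monochromatic edge between two vertices of the first kind has $|x_i^\top x_j|>1/2$, so there are $o(n)$ such edges. The remaining vertices meet $o(n)$ edges. This contradicts the required $5\delta n/2$ monochromatic edges.

There are therefore constants $\varepsilon_0>0$ and $n_0$ such that Equation 8 holds for every negative instance with $n\ge n_0$. Replacing any smaller graph by $n_0$ disjoint copies completes the reduction. □
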